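# An Optimal Simple SGD Type Algorithm for Bilevel Optimization With One Evaluation per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic bilevel problems are often solved by simple stochastic gradient descent (SGD) type algorithms, which use neither momentum nor variance reduction. Huo, Liu and Su proved that one such algorithm, SSGD, reaches an $\epsilon$-stationary point with computational complexity $\mathcal O(\kappa^9\epsilon^{-2})$, where $\kappa$ is the condition number. Under the same assumptions and with the same four kinds of stochastic derivatives, we give an algorithm of complexity
$$\mathcal O\big(\kappa^{6}\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4}\big).$$
It replaces the lower level loop of SSGD by one preconditioned SGD step at a look-ahead point. We also prove a matching lower bound for all randomized algorithms that evaluate each sample once. The complexity in this oracle model is thus determined up to a constant factor, jointly in $\kappa$ and $\epsilon$.

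**Index Terms.** Bilevel optimization, simple SGD type algorithms, condition number, Neumann series, lower bounds.

## I. Introduction

Bilevel optimization describes learning tasks, such as hyperparameter selection and meta learning, in which a decision is judged through the solution of a training problem. Its stochastic form is
$$\min_{x}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_y g(x,y),\tag{1}$$
with upper level (UL) function $f=\mathbb E_\xi F(\cdot\,;\xi)$ and lower level (LL) function $g=\mathbb E_\zeta G(\cdot\,;\zeta)$. The LL function is strongly convex in $y$, and $\Phi$ may be nonconvex. All rates below refer to the criterion $\mathbb E\|\nabla\Phi\|^2\le\epsilon$.

One family of algorithms for (1) draws a fresh sample for each gradient, Jacobian vector product or Hessian vector product. BSA [2] and stocBiO [3] estimate the hypergradient by a stochastic Neumann series. AmIGO [4] and SSGD [1] solve the hypergradient linear system by warm started SGD and have complexity $\mathcal O(\kappa^9\epsilon^{-2})$. Chen, Ji and Zhang [5] still list this as the best known bound for stochastic Hessian vector product methods. They prove a lower bound of $\Omega(\kappa^4\epsilon^{-2})$ for a related problem class.

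A second family evaluates the same sample at two points and reduces the variance recursively [6], [7], [8]. With this stronger oracle, the dependence on accuracy becomes $\widetilde{\mathcal O}(\epsilon^{-3/2})$. A third family uses only fresh stochastic gradients. Its complexity is of order $\kappa^{11}\epsilon^{-3}$, up to logarithms [9], [10].

This paper determines the complexity of the first family under the assumptions of [1]. The main contributions are:

1. We propose look-ahead SGD (LSGD). It keeps no running average of gradients and never evaluates a sample twice.
2. We prove that LSGD has complexity $\mathcal O(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4})$. This improves Theorem 2 of [1] by a factor of order $\min\{\kappa^3,\kappa^{3/2}\epsilon^{-1/4}\}$.
3. We prove that both terms are necessary for every algorithm that evaluates each sample once. Every sample function in the hard problems is strongly convex and satisfies the smoothness assumptions of [1].

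**Table I.** Complexity of algorithms that evaluate each sample once. The first two rows are taken from [1].

| Algorithm | Computational complexity |
|---|---|
| BSA [2] | $\mathcal O(\kappa^9\epsilon^{-3}\log(1/\epsilon))$ |
| stocBiO [3] | $\mathcal O(\kappa^9\epsilon^{-2}\log(1/\epsilon))$ |
| AmIGO [4], SSGD [1] | $\mathcal O(\kappa^9\epsilon^{-2})$ |
| **LSGD (Theorem 1)** | $\mathcal O(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4})$ |
| **Lower bound (Theorem 2)** | $\Omega(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4})$ |

Several ingredients come from earlier work. The look-ahead point is the implicit gradient transport of [11], which [12] combined with normalized steps; both apply it to a momentum average. Moving $y$ in anticipation of the change in $y^*(x)$ appears in STABLE [13]. Gradient differences are estimated by Hessian vector products along a segment in [14], [15]. Our variance bounds use the convexity of the samples as in [16], [17], and Zhou and Niu [18] use it for finite-sum bilevel problems.

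The lower bound follows the chain method of [19], [20]. It hides directions as weak dense signals, as in [21], and amplifies $x$ through the LL solution, as in [5]. Zhang et al. [10] nest chains at several scales in order to respect a Lipschitz UL function. Our construction is also multiscale, but it uses a binary tree whose overhead is summable over the levels.

Section II states the setting and analyzes two estimators. Section III gives the algorithm, Section IV the main results, and Section V concludes. All proofs are in the supplementary material.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm. A batch written in place of a sample, as in $\nabla_yG(x,y;\mathcal S)$, denotes the average over independent fresh samples. As in [1], $\mathcal O(\cdot)$ shows the dependence on $\kappa$ and $\epsilon\le1$ as $\mu$ varies, with the other problem constants fixed.

## II. Analysis

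### A. Preliminaries

**Assumption 1.** For all $x$ and $\zeta$, the function $G(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.

**Assumption 2.** For all $\xi$ and $\zeta$, as functions of $(x,y)$:

- $F$ is $M$-Lipschitz;
- $\nabla F$ and $\nabla G$ are $L$-Lipschitz;
- $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are $\tau$- and $\rho$-Lipschitz.

**Assumption 3.** The derivatives $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG$ and $\nabla_y^2G$ are unbiased, and $\mathbb E\|\nabla G-\nabla g\|^2\le\sigma_g^2$ everywhere.

These are the assumptions of [1]. The three other variance bounds listed there follow from Assumption 2. All constants are positive. The starting point satisfies $\Phi(x_{\rm in})-\inf\Phi\le\Delta$ and $\|\nabla_yg(x_{\rm in},y_{\rm in})\|\le\Delta_g$. Put
$$\kappa=L/\mu,\qquad \bar L=L+M\max\{\rho,\tau\}/\mu,\qquad L_\Phi=4\kappa^2\bar L,$$
$$v(x,y)=[\nabla_y^2g]^{-1}\nabla_yf,\qquad \bar h(x,y)=\nabla_xf-\nabla_x\nabla_yg\;v(x,y).$$

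**Proposition 1.** *We have $\|v(x,y)\|\le M/\mu$ and $\nabla\Phi(x)=\bar h(x,y^*(x))$. The maps $y^*$, $v$, $\bar h$ and $\nabla\Phi$ are Lipschitz with constants $\kappa$, $\bar L/\mu$, $2\kappa\bar L$ and $L_\Phi$, respectively.*

**Definition 1.** A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$. As in [1], [3], $\mathrm{Gc}(F)$, $\mathrm{Gc}(G)$, $\mathrm{Jv}(G)$ and $\mathrm{Hv}(G)$ count the sample gradients, Jacobian vector products and Hessian vector products. Their sum is the *computational complexity*.

**Definition 2.** A *call* at $(x,y,v)$ draws fresh samples $\xi,\zeta$ and returns
$$\nabla F(x,y;\xi),\quad \nabla G(x,y;\zeta),\quad \nabla_x\nabla_yG(x,y;\zeta)v,\quad \nabla_y^2G(x,y;\zeta)v.$$
An algorithm is *single-use* if it accesses the problem only through calls. Its queries and output may be arbitrary measurable functions of earlier answers and internal randomness.

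Every algorithm in Table I is single-use. The class also contains algorithms that apply momentum, or any other processing, to the answers.

### B. Analysis of SGD-based Estimation

SSGD estimates $v(x,y)$ by
$$v_{j+1}=v_j-\frac1{2L}\Big(\nabla_y^2G(x,y;\mathcal B_j)v_j-\nabla_yF(x,y;\mathcal D_j)\Big),\qquad|\mathcal B_j|=D,\quad |\mathcal D_j|=D_f.\tag{2}$$
By Assumptions 1 and 2, every sample Hessian $A$ in $y$, and every average of such Hessians, satisfies
$$\mu I\preceq A\preceq LI,\qquad A^2\preceq LA.\tag{3}$$
Using (3) saves a factor $\kappa$ in the Hessian batch size of [1].

**Proposition 2.** *For fixed $x,y,v_0$, the iterates (2) satisfy*
$$L^2\,\mathbb E\|v_J-v(x,y)\|^2\le e^{-J/(2\kappa)}L^2\|v_0-v(x,y)\|^2+\frac{\kappa^2M^2}{D}+\frac{\kappa M^2}{D_f}.$$

### C. A Neumann Series Along a Moving Point

Most of the cost of SSGD is in its LL loop. To control the hypergradient, it is enough to keep the residual $\nabla_yg(x,y)$ of order $\delta\asymp\sqrt\epsilon\,\kappa^{-3}$. SSGD draws about $\delta^{-2}$ LL gradients in every iteration. We will spread these samples over about $\delta^{-1/2}$ iterations.

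For this we need to change the residual by a prescribed vector, with almost no bias. Given $x$, $y_0$ and $c_0$, define for $t=0,\dots,T-1$
$$y_{t+1}=y_t-\frac{c_t}{L},\qquad c_{t+1}=\Big(I-\frac{\hat A_t}{L}\Big)c_t,\qquad \hat A_t=\frac1B\sum_{i=1}^B\nabla_y^2G\Big(x,\,y_t-s_{t,i}\frac{c_t}L;\,\zeta_{t,i}\Big),\tag{4}$$
where the $s_{t,i}$ are independent and uniform on $[0,1]$. This takes $TB$ Hessian vector products.

If all Hessians were taken at $y_0$, then $y_0-y_T$ would be the stochastic Neumann series for $[\nabla_y^2g]^{-1}c_0$ used in [3]. Taking them along the path removes the linearization error.

**Proposition 3.** *For fixed $x,y_0,c_0$, the iterates (4) satisfy*
$$\nabla_yg(x,y_T)=\nabla_yg(x,y_0)-c_0+c_T+m,$$
*where $\|c_T\|\le e^{-T/\kappa}\|c_0\|$, $\mathbb Em=0$ and $\mathbb E\|m\|^2\le\|c_0\|^2/B$.*

The variance bound contains no power of $\kappa$, and $c_0$ need not be small.

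## III. Algorithm

**Algorithm 1 (LSGD).** Set $(x^{-K_0},y^{-K_0})=(x_{\rm in},y_{\rm in})$ and $v^{-1}=0$. For $k=-K_0,\dots,K-1$:

1. If $k<0$, set $x^{k+1}=x^k$ and go to step 5.
2. Run $J$ steps of (2) at $(x^k,y^k)$, starting from $v^{k-1}$. Call the result $v^k$.
3. With $|\mathcal D_F|=D_f$ and $|\mathcal D_G|=D$, compute
$$h^k=\nabla_xF(x^k,y^k;\mathcal D_F)-\nabla_x\nabla_yG(x^k,y^k;\mathcal D_G)v^k.$$
4. Set $x^{k+1}=x^k-\alpha h^k/\|h^k\|$, with no move if $h^k=0$.
5. With $|\mathcal S|=S$, set
$$\tilde x^k=x^k+(x^{k+1}-x^k)/\theta,\qquad c_0=\theta\,\nabla_yG(\tilde x^k,y^k;\mathcal S).$$
6. Run (4) with $x=x^{k+1}$ and $y_0=y^k$. Set $y^{k+1}=y_T$.

Let $\bar H=\frac1K\sum_{k=0}^{K-1}\|h^k\|$. Output $\bar x=x^{\bar k}$, where $\bar k$ is uniform on $\{0\le k<K:\|h^k\|\le2\bar H\}$.

Since $x^{k+1}=(1-\theta)x^k+\theta\tilde x^k$, we have, up to a second order term,
$$\nabla_yg(x^{k+1},y^k)\approx(1-\theta)\nabla_yg(x^k,y^k)+\theta\nabla_yg(\tilde x^k,y^k).$$
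Steps 5 and 6 remove the last summand. The old residual therefore contracts by $1-\theta$, and the gradient noise enters with the small weight $\theta$.

**Remark 1.** Like SSGD, the iteration carries only $(x,y,v)$. Its subroutines are SGD and a Neumann series, both of which [1] counts as simple SGD type. That term is informal, so the lower bound is stated for the precise class in Definition 2.

## IV. Theoretical Results

**Theorem 1.** *Suppose Assumptions 1–3 hold. Put $\epsilon_1=\sqrt\epsilon/31$, $\alpha=\epsilon_1/L_\Phi$, $\delta=L\alpha$ and $\theta=\min\{1,\sqrt{\tau\alpha/L}\}$. Choose*
$$K=\Big\lceil\frac{L_\Phi\Delta+\kappa^2M^2}{\epsilon_1^2}\Big\rceil,\quad J=\lceil3\kappa\rceil,\quad D=\Big\lceil\frac{\kappa^2M^2}{\epsilon_1^2}\Big\rceil,\quad D_f=\Big\lceil\frac{\kappa M^2}{\epsilon_1^2}\Big\rceil,$$
$$K_0=\Big\lceil\frac3\theta\log\Big(1+\frac{\Delta_g^2}{\delta^2}\Big)\Big\rceil,\quad S=\Big\lceil\frac{\theta\sigma_g^2}{\delta^2}\Big\rceil,\quad T=\Big\lceil\kappa\log\frac8\theta\Big\rceil,\quad B=\Big\lceil\frac{16}\theta\Big\rceil.$$
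*Then LSGD outputs an $\epsilon$-stationary point, and*
$$\mathrm{Gc}(F),\ \mathrm{Jv}(G)=\mathcal O(\kappa^5\epsilon^{-2}),\qquad \mathrm{Hv}(G)=\mathcal O(\kappa^6\epsilon^{-2}),\qquad \mathrm{Gc}(G)=\mathcal O(\kappa^{15/2}\epsilon^{-7/4}).$$

For SSGD, [1] gives the same bounds on $\mathrm{Gc}(F)$ and $\mathrm{Jv}(G)$, together with $\mathrm{Hv}(G)=\mathcal O(\kappa^7\epsilon^{-2})$ and $\mathrm{Gc}(G)=\mathcal O(\kappa^9\epsilon^{-2})$. Theorem 1 lowers the two dominant counts and raises none. The next result shows that the total cannot be lowered further.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $0<\epsilon\le c$. Consider any single-use algorithm that makes at most*
$$c\big(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4}\big)$$
*calls. Then there is a finite-dimensional problem on which its output is not $\epsilon$-stationary. This problem satisfies Assumptions 1–3 with $\mu=1/\kappa$ and $L=M=\tau=\rho=\sigma_g=\Delta=\Delta_g=1$.*

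The dimension-free complexity of single-use algorithms is therefore $\Theta(\kappa^6\epsilon^{-2})$ for $\epsilon\le\kappa^{-6}$, and $\Theta(\kappa^{15/2}\epsilon^{-7/4})$ for $\kappa^{-6}\le\epsilon\le c$. The first term is caused by noise in the Hessian, and the second by noise in the LL gradient.

**Remark 2.** Theorem 2 shows that the $\epsilon^{-3/2}$ rates of [6]–[8] require repeated evaluation of a sample. Smoothness of the samples alone does not give them. The dimension of the hard problems grows with $\kappa$ and $1/\epsilon$, and we make no claim for fixed dimension.

## V. Conclusion

The bound $\mathcal O(\kappa^9\epsilon^{-2})$ for SSGD can be improved without changing its assumptions or its oracle. A look-ahead gradient and a Neumann series along a moving point give complexity $\mathcal O(\kappa^6\epsilon^{-2}+\kappa^{15/2}\epsilon^{-7/4})$, and no single-use algorithm does better. These are worst-case results with known problem constants. We have not evaluated LSGD experimentally.

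# Supplementary Material

## Appendix A. Proof of Theorem 1

### A. Proof of Propositions 1–3

*Proof of Proposition 1.* The bound on $v$ follows from $\|\nabla_yf\|\le M$. The implicit function theorem gives the formula for $\nabla\Phi$ and the bound $\|\nabla y^*\|\le\kappa$.

Write $z=(x,y)$. For fixed $\|u\|\le M/\mu$, both $\nabla_y^2g\,u-\nabla_yf$ and $\nabla_xf-\nabla_x\nabla_yg\,u$ are $\bar L$-Lipschitz in $z$. Taking $u=v(z)$ gives
$$\mu\|v(z)-v(z')\|\le\|\nabla_y^2g(z')v(z)-\nabla_yf(z')\|\le\bar L\|z-z'\|.$$
Hence $\bar h$ has Lipschitz constant $\bar L+L\bar L/\mu\le2\kappa\bar L$. Composing with $x\mapsto(x,y^*(x))$, which is $2\kappa$-Lipschitz, gives $L_\Phi$. ∎

*Proof of Proposition 2.* Write $v=v(x,y)$, $A=\nabla_y^2g(x,y)$ and $e_j=v_j-v$. Let $\hat A$ and $\hat b$ be the batch Hessian and batch gradient in (2). By (3),
$$\mathbb E\|\nabla_y^2G(x,y;\zeta)v\|^2\le Lv^\top Av=Lv^\top\nabla_yf\le\kappa M^2.$$
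Thus $\hat Av-\hat b$ has mean zero and second moment at most $V:=\kappa M^2/D+M^2/D_f$.

Now $e_{j+1}=e_j-\frac1{2L}(\hat Ae_j+\hat Av-\hat b)$. Using (3) again,
$$\mathbb E\big[\|e_{j+1}\|^2\mid e_j\big]\le\|e_j\|^2-\frac{e_j^\top Ae_j}{L}+\frac{Le_j^\top Ae_j+V}{2L^2}\le\Big(1-\frac1{2\kappa}\Big)\|e_j\|^2+\frac V{2L^2}.$$
Summing the geometric series completes the proof. ∎

*Proof of Proposition 3.* Let $\mathbb E_t$ be the expectation given the first $t$ steps, and put
$$A_t=\mathbb E_t\hat A_t=\int_0^1\nabla_y^2g(x,y_t-sc_t/L)\,ds,\qquad m_t=(\hat A_t-A_t)c_t/L.$$
Then
$$\nabla_yg(x,y_{t+1})-\nabla_yg(x,y_t)=-A_tc_t/L=c_{t+1}-c_t+m_t.$$
Summing gives the stated identity with $m=\sum_tm_t$, a sum of martingale differences.

By (3), we have $\|c_{t+1}\|\le(1-1/\kappa)\|c_t\|$ and $\|c_{t+1}\|^2\le\|c_t\|^2-c_t^\top\hat A_tc_t/L$. Applying (3) to each of the $B$ samples,
$$\mathbb E_t\|m_t\|^2\le\frac{c_t^\top A_tc_t}{BL}\le\frac{\|c_t\|^2-\mathbb E_t\|c_{t+1}\|^2}{B}.$$
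The $m_t$ are orthogonal in mean square, and these bounds telescope. ∎

### B. Proof of Supporting Lemmas

Use the parameters of Theorem 1 and put $r^k=\nabla_yg(x^k,y^k)$. We will use
$$\|y^k-y^*(x^k)\|\le\|r^k\|/\mu,\qquad \kappa\bar L/\mu=\epsilon_1/(4\delta).\tag{5}$$

**Lemma 1.** *For all $k\ge0$, $\mathbb E\|r^k\|^2\le10\delta^2$.*

*Proof.* The map $x\mapsto\nabla_yg(x,y^k)$ has a $\tau$-Lipschitz Jacobian, and $\|\tilde x^k-x^k\|\le\alpha/\theta$. Expanding it about $x^{k+1}$ gives
$$\nabla_yg(x^{k+1},y^k)=(1-\theta)r^k+\theta\nabla_yg(\tilde x^k,y^k)+b,\qquad \|b\|\le\frac{\tau(1-\theta)\alpha^2}{2\theta}\le\frac{\theta\delta}2.$$
Let $n=\nabla_yG(\tilde x^k,y^k;\mathcal S)-\nabla_yg(\tilde x^k,y^k)$, so that $\mathbb E\|\theta n\|^2\le\theta\delta^2$. By Proposition 3,
$$r^{k+1}=Z+c_T,\qquad Z:=\big((1-\theta)r^k+b\big)-\theta n+m.$$

Put $a_k=\mathbb E\|r^k\|^2$. Since $\theta\|\nabla_yg(\tilde x^k,y^k)\|\le\|r^k\|+\delta$, we have $\mathbb E\|c_0\|^2\le2a_k+3\delta^2$.

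The first term of $Z$ is fixed before $\mathcal S$ is drawn, $n$ is conditionally centered, and $m$ is centered given everything before step 6. The three terms are therefore orthogonal. By convexity of the squared norm,
$$\mathbb E\|Z\|^2\le(1-\theta)a_k+\frac{\theta\delta^2}4+\theta\delta^2+\frac\theta{16}(2a_k+3\delta^2)\le\Big(1-\frac{7\theta}8\Big)a_k+\frac32\theta\delta^2.$$
The choice of $T$ gives $\|c_T\|\le\theta\|c_0\|/8$. Young's inequality yields
$$a_{k+1}\le\Big(1+\frac\theta4\Big)\mathbb E\|Z\|^2+\frac{5\theta}{64}(2a_k+3\delta^2)\le\Big(1-\frac\theta3\Big)a_k+3\theta\delta^2.$$
This holds from $k=-K_0$ on. Hence $a_k\le e^{-\theta K_0/3}\Delta_g^2+9\delta^2\le10\delta^2$ for $k\ge0$. ∎

**Lemma 2.** *The average $\mathcal E=\frac1K\sum_{k=0}^{K-1}\|h^k-\nabla\Phi(x^k)\|^2$ satisfies $\mathbb E\mathcal E\le64\epsilon_1^2$.*

*Proof.* Put $\hat v^k=v(x^k,y^k)$ and $b_k=L^2\mathbb E\|v^k-\hat v^k\|^2$. For $k\ge1$, Proposition 1 and (5) give
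$$L\|\hat v^k-\hat v^{k-1}\|\le\kappa\bar L\Big(2\kappa\alpha+\frac{\|r^k\|+\|r^{k-1}\|}\mu\Big)=\frac{\epsilon_1}2+\frac{\epsilon_1}{4\delta}\big(\|r^k\|+\|r^{k-1}\|\big).$$
By Lemma 1, the second moment of this quantity is at most $5\epsilon_1^2$. Since $e^{-J/(2\kappa)}\le1/4$, Proposition 2 gives
$$b_0\le\tfrac14\kappa^2M^2+2\epsilon_1^2,\qquad b_k\le\tfrac12b_{k-1}+5\epsilon_1^2.$$
Therefore $\frac1K\sum_kb_k\le\kappa^2M^2/(2K)+10\epsilon_1^2\le11\epsilon_1^2$.

Let $\hat C$ be the batch Jacobian in step 3, so that $\|\hat C\|\le L$. At $(x^k,y^k)$,
$$h^k-\nabla\Phi(x^k)=\big(\nabla_xF(\cdot\,;\mathcal D_F)-\nabla_xf\big)-(\hat C-\nabla_x\nabla_yg)\hat v^k-\hat C(v^k-\hat v^k)+\big(\bar h-\nabla\Phi(x^k)\big).$$
The first three terms have second moments at most $M^2/D_f\le\epsilon_1^2$, $\kappa^2M^2/D\le\epsilon_1^2$ and $b_k$. The fourth has norm at most $\epsilon_1\|r^k\|/(2\delta)$, so its second moment is at most $2.5\epsilon_1^2$. Hence $\mathbb E\mathcal E\le4(1+1+11+2.5)\epsilon_1^2\le64\epsilon_1^2$. ∎

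### C. Proof of Theorem 1

Smoothness of $\Phi$ and $L_\Phi\alpha=\epsilon_1$ give, on every sample path,
$$\Phi(x^{k+1})\le\Phi(x^k)-\alpha\|h^k\|+\alpha\|h^k-\nabla\Phi(x^k)\|+\alpha\epsilon_1/2.$$
Sum over $0\le k<K$, and use $x^0=x_{\rm in}$ and $\Delta/(\alpha K)\le\epsilon_1$. This gives $\bar H\le1.5\epsilon_1+\sqrt{\mathcal E}$.

At least $K/2$ indices satisfy $\|h^k\|\le2\bar H$, so $\mathbb E\|h^{\bar k}-\nabla\Phi(\bar x)\|^2\le2\,\mathbb E\mathcal E$. By Minkowski's inequality and Lemma 2,
$$\big(\mathbb E\|\nabla\Phi(\bar x)\|^2\big)^{1/2}\le2(1.5+8)\epsilon_1+\sqrt{128}\,\epsilon_1\le31\epsilon_1=\sqrt\epsilon.$$

The four counts are
$$\mathrm{Gc}(F)=K(J+1)D_f,\qquad \mathrm{Jv}(G)=KD,$$
$$\mathrm{Hv}(G)=KJD+(K+K_0)TB,\qquad \mathrm{Gc}(G)=(K+K_0)S.$$
Here $L_\Phi\asymp\kappa^3$, $\delta\asymp\kappa^{-3}\epsilon^{1/2}$ and $\theta\asymp\kappa^{-3/2}\epsilon^{1/4}$. It follows that $K+K_0=\mathcal O(\kappa^3/\epsilon)$ and $S=\mathcal O(\kappa^{9/2}\epsilon^{-3/4})$. Also $TB=\mathcal O(\kappa^{5/2}\epsilon^{-1/4}\log(2\kappa/\epsilon))=\mathcal O(\kappa^3/\epsilon)$. Substitution gives the stated bounds. ∎

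## Appendix B. Proof of Theorem 2

We first build a function $\Psi$ whose stationary points can be reached only by learning a sequence of hidden vectors. We then realize $\Psi$ in two bilevel problems, and finally bound what each call reveals.

The symbols of Algorithm 1 are redefined in this appendix. The letters $c,C$ denote absolute constants that may change from line to line. Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$.

### A. A Hard Function

For a nonzero $u\in\mathbb R^d$, put $\varrho(z)=\|z-8u/\|u\|\|$. Define a confining term, a cutoff, a well, a flag and a push:
$$P(z)=\int_0^{\|z\|}\phi(t-6)\,dt,\qquad \chi(z)=\phi(12-\|z\|),$$
$$H(z)=-2\int_{\varrho(z)}^\infty\phi(t-1)\phi(7-t)\,dt,\qquad S(z)=\phi(3-\varrho(z)),$$
$$U(z)=\gamma\big(16+\phi(8-\|z\|)\langle u,z\rangle\big).$$

Call $u$ *regular* if $1/2\le\|u\|\le2$. In Subsections A and B, all hidden vectors are regular. Fix an absolute $\gamma\in(0,1)$ for which $0\le U\le1$ and $\|\nabla U\|\le1/18$. Note that $-12\le H\le0$. Each radial profile is constant near its center, so all derivatives of orders one to three are bounded independently of $d$.

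Say that $z$ *hits* $u$ if $\varrho(z)\le7$. If it does not, then $H$ and $S$ vanish near $z$. If it does, then
$$z\ne0,\qquad\langle u,z\rangle\ge\|u\|(\|z\|^2+15)/16\ge\|z\|/5.\tag{6}$$

**Lemma 3.** *Let $\beta_1,\beta_2\ge0$ and $\beta_3\in[0,1]$. Suppose that at $z$ the vector*
$$\nabla P+\nabla H-\beta_1\nabla S-\beta_2\nabla\chi-\beta_3\nabla U\tag{7}$$
*has norm less than $\gamma/30$. Then $\chi(z)=1$, and one of the following holds:*

- *(i) $\varrho(z)\le2$, and hence $S(z)=1$;*
- *(ii) $S(z)=0$ and $\beta_3<1$.*

*Proof.* If $\varrho\le2$, then $\|z\|\le10$ and we are done. Otherwise, take the inner product of (7) with the unit vector $e=\nabla\varrho$. The terms in $H$ and $S$ contribute nonnegatively. For $z\neq0$,
$$\langle e,z/\|z\|\rangle=\frac{\|z\|^2+\varrho^2-64}{2\varrho\|z\|}.$$
This is nonnegative for $\|z\|\ge8$, so the term in $\chi$ contributes nonnegatively. It is at least $1/9$ when $\|z\|,\varrho\ge6$, so the term in $P$ contributes nonnegatively when $\varrho\ge6$.

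If $2<\varrho\le6$, the inner product is at least $2-1-1/18$. If $\varrho>6$ and $\|z\|\ge7$, it is at least $1/9-1/18$. Both contradict the hypothesis.

Hence $\varrho>6$ and $\|z\|<7$, so $S=0$, $\chi=1$ and $\nabla U=\gamma u$. Here $\langle e,-u\rangle\ge\|u\|/15\ge1/30$. The inner product is thus at least $\beta_3\gamma/30$, which forces $\beta_3<1$. ∎

**The tree.** Fix integers $0\le\ell_0<\ell$. Consider a tree with its root at height $\ell$ and its leaves at height $0$. A node $\sigma$ of height greater than $\ell_0$ has two children, $\sigma0$ and $\sigma1$. Any other internal node has the single child $\sigma1$. There are $n=2^{\ell-\ell_0}$ leaves.

The variable $z$ consists of *registers* $z_j^i\in\mathbb R^d$, for $0\le j<\ell$ and $i\in\{0,1\}$. Put $R_j=2^{2j/3}$. A nonroot node $\sigma$ of height $j$ and last digit $i$ has a hidden vector $u_\sigma$ and reads $z_\sigma=z_j^i/R_j$.

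Write $\chi_\sigma,H_\sigma,S_\sigma,U_\sigma,\varrho_\sigma$ for the functions above, formed with $u_\sigma$ and evaluated at $z_\sigma$. Set $U_{\rm root}=0$. The point $z$ *hits* $\sigma$ if $z_\sigma$ hits $u_\sigma$.

For a leaf, put $E_\sigma=-U_\sigma$. For a node of height $j+1$ with one child, put
$$a_{\sigma1}=1,\qquad E_\sigma=R_jH_{\sigma1}-R_{j+1}S_{\sigma1}U_\sigma.$$
For a node of height $j+1$ with two children, put
$$a_{\sigma0}=\chi_{\sigma0}\chi_{\sigma1}(1-S_{\sigma0}),\qquad a_{\sigma1}=\chi_{\sigma0}\chi_{\sigma1}S_{\sigma0},$$
$$E_\sigma=R_j(H_{\sigma0}+H_{\sigma1})-R_{j+1}S_{\sigma1}U_\sigma-D_ja_{\sigma1}.$$
The numbers $D_j$ are given by $D_0=1$ and
$$D_{j+1}=D_j+26R_j\quad(j<\ell_0),\qquad D_{j+1}=2D_j+26R_j\quad(j\ge\ell_0).$$
Thus the flag of a left child switches from its subtree to that of its sibling. The flag of a right child turns on the push of its parent.

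Define, with the first sum running over the children of $\sigma$,
$$\mathcal B_\sigma=E_\sigma+\sum_ia_{\sigma i}\mathcal B_{\sigma i},\qquad \Psi(z)=\mathcal B_{\rm root}(z)+\sum_{j,i}R_jP(z_j^i/R_j).$$
Let $\pi_\sigma$ be the product of the weights $a$ along the path from the root to $\sigma$. Then $\mathcal B_{\rm root}=\sum_\sigma\pi_\sigma E_\sigma$. At each height, the $\pi_\sigma$ are nonnegative and sum to at most one.

By induction, $-D_j\le\mathcal B_\sigma\le0$ at height $j$. Geometric summation gives $D_j\le C2^j$ and $D_\ell\le C_1nR_{\ell_0}$, for an absolute $C_1\ge1$. Consequently
$$\inf\Psi\ge-C_1nR_{\ell_0},\qquad \Psi(z)\le0\ \text{ for }\|z\|\le1.\tag{8}$$

**Lemma 4.** *If $\|\nabla\Psi(z)\|<\gamma/30$, then $\varrho\le2$ at the right child of the root.*

*Proof.* We show by induction on the height that $\varrho_{\sigma1}\le2$ for every internal node with $\pi_\sigma(z)=1$. Let $\sigma$ have height $j+1$. If $j=0$, use the convention $S_{\sigma i1}=1$.

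The weights $\pi$ at heights at least $j+1$ do not depend on the registers of height $j$. Neither do the terms $E$ at heights at least $j+2$. Hence $\nabla_{z_j^i}\Psi$ is the partial gradient of $\mathcal B_\sigma+R_jP(z_j^i/R_j)$. Moreover, $\mathcal B_{\sigma i}$ depends on these registers only through $-R_jS_{\sigma i1}U_{\sigma i}$.

For each child $\sigma i$, this partial gradient has the form (7) with $\beta_3=a_{\sigma i}S_{\sigma i1}$. The coefficients $\beta_1$ and $\beta_2$ are nonnegative for the following reasons:

- The flag $S_{\sigma1}$ multiplies $-R_{j+1}U_\sigma\le0$.
- With two children, $S_{\sigma0}$ multiplies $\chi_{\sigma0}\chi_{\sigma1}(\mathcal B_{\sigma1}-D_j-\mathcal B_{\sigma0})\le0$.
- With two children, the cutoffs multiply $(1-S_{\sigma0})\mathcal B_{\sigma0}+S_{\sigma0}(\mathcal B_{\sigma1}-D_j)\le0$.

So Lemma 3 applies, and the cutoffs equal one.

If $a_{\sigma i}=1$, then $S_{\sigma i1}=1$ by induction or by the convention. Then $\beta_3=1$, and the child $\sigma i$ is in case (i). A left child in case (ii) would have $a_{\sigma0}=1$, which is therefore impossible. It follows that $a_{\sigma1}=1$, so $\sigma1$ is in case (i). ∎

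For a scalar or vector function $E$, put $\|E\|_{(j)}=\max_{0\le k\le3}R_j^k\sup\|\nabla^kE\|$.

**Lemma 5.** *For arbitrary functions $E'_\sigma$ indexed by the nodes of height $j$,*
$$\Big\|\sum_\sigma\pi_\sigma E'_\sigma\Big\|_{(j)}\le C\max_\sigma\|E'_\sigma\|_{(j)}.\tag{9}$$
*Moreover, $\Psi=\sum_{j=0}^\ell\Psi_j+\Lambda_\ell$, where $\Psi_0=-\sum_{\rm leaves}\pi_\sigma U_\sigma$ and $\|\Psi_j\|_{(j)}\le C2^j$. For $0\le j\le\ell$, the tail $\Psi_{>j}=\sum_{k>j}\Psi_k+\Lambda_\ell$ satisfies*
$$\|\nabla\Psi_{>j}\|\le C2^{\ell/3},\qquad\|\nabla^2\Psi_{>j}\|\le C2^{-j/3}.\tag{10}$$

*Proof.* The weights $a_0,a_1$ of two siblings at height $k\ge j$ are nonnegative, have sum at most one, and satisfy $\|a_i\|_{(k)}\le C$. The Leibniz rule gives
$$\|a_0E'_0+a_1E'_1\|_{(j)}\le(1+CR_j/R_k)\max_i\|E'_i\|_{(j)}.$$
The product of these factors over $k\ge j$ is bounded, which proves (9).

Put $\Lambda_j=\sum_{k,i}R_{k\vee j}P(z_k^i/R_{k\vee j})$, where $k\vee j=\max\{k,j\}$. For $j\ge1$, define
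$$\Psi_j=\sum_{\sigma\text{ of height }j}\pi_\sigma E_\sigma+\Lambda_{j-1}-\Lambda_j.$$
By (9), the first sum has norm at most $C2^j$. The difference $\Lambda_{j-1}-\Lambda_j$ has $2j$ nonzero summands. Each is $R_j$ times a fixed smooth radial function of $z_k^i/R_j$ that is constant outside a ball. Its norm is therefore at most $CjR_j\le C2^j$.

In particular, $\|\nabla\Psi_j\|\le C2^{j/3}$ and $\|\nabla^2\Psi_j\|\le C2^{-j/3}$. Also $\|\nabla\Lambda_\ell\|\le\sqrt{2\ell}$ and $\|\nabla^2\Lambda_\ell\|\le C/R_\ell$. Summing gives (10). ∎

### B. Two Bilevel Problems

Let $0<\lambda\le1$ and $0<\omega\le c$. Each problem specifies a length $r$ and an integer $\ell_0$. We then take the largest $\ell$ with $C_1\omega rnR_{\ell_0}\le1$, so that
$$n\asymp(\omega rR_{\ell_0})^{-1}.\tag{11}$$
The vectors $x$ and $y'$ have the same registers as $z$. The UL function is deterministic, and the starting point is the origin. Put $\psi(t)=\phi(2-|t|)\,t$.

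**Problem I (Hessian noise).** Assume $\omega\le c\lambda^2$. Set
$$\eta=\omega\lambda^2,\qquad r=\lambda\eta,\qquad\ell_0=0,\qquad j_*=\lceil3\log_2(1/\lambda)\rceil.$$
Then $2^\ell\asymp\omega^{-2}\lambda^{-3}$, so $j_*\le\ell$. The LL variable is $y=(y',s)$ with $s\in\mathbb R$. Define
$$Q(z,t)=\sum_{j\le j_*}R_j\psi(t/R_j)\Psi_j(z),\qquad h(a)=\int_0^{\|a\|}\!\!\int_0^t\phi(2-t')\,dt'dt.$$
Let $\Sigma$ be the diagonal matrix that multiplies the registers of height $j$ by $R_j^{-1/2}$ and fixes $s$.

The sample is $\zeta=(\zeta_0,B)$. The vector $\zeta_0$ has the dimension of $y$, and the matrix $B$ has that many rows and $\lfloor\lambda d/4\rfloor$ columns. All entries are independent $\mathcal N(0,1/d)$. We replace $B$ by zero if the block of rows belonging to some register, or to $s$, has norm greater than $3$. Put
$$f=s+\omega r\,\Psi_{>j_*}(y'/\eta),$$
$$G=\frac\lambda2\|y\|^2-\langle x,y'\rangle-\eta^3Q(y/\eta)+\langle\zeta_0,\Sigma y\rangle+h(B^\top\Sigma y)-\mathbb Eh(B^\top\Sigma y).$$

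**Problem II (gradient noise).** Let $\delta=\omega\lambda^3/\gamma'$, where $\gamma'\in(0,1)$ is a small absolute constant. Write $z_0=(z_0^0,z_0^1)\in\mathbb R^{2d}$. For a leaf $\sigma$, let $\bar u_\sigma\in\mathbb R^{2d}$ be $u_\sigma$ placed in its register. Define
$$\Upsilon(z_0)=\big(\phi(8-\|z_0^i\|)z_0^i\big)_{i=0,1},\qquad \Psi_{\rm hid}(z)=-\gamma\sum_{\rm leaves}\pi_\sigma\langle\bar u_\sigma,\Upsilon(z_0)\rangle.$$
There are two cases.

- If $\sqrt\delta\le\lambda^2/2$, set $r=\sqrt\delta$, $\ell_0=0$ and $m(z)=\gamma\sum_{\rm leaves}\pi_\sigma\phi(8-\|z_\sigma\|)\bar u_\sigma$.
- Otherwise, set $r=\lambda^2$ and $m(z)=\gamma\sum_{\rm leaves}\pi_\sigma\bar u_\sigma$. Let $\ell_0\ge0$ be minimal with $rR_{\ell_0}\ge\sqrt\delta$.

In both cases $\sqrt\delta\le rR_{\ell_0}\le2\sqrt\delta$, and (9) gives $\|m\|_{(\ell_0)}\le C$.

The LL variable is $y=(y',w,s)$, with $w\in\mathbb R^{2d}$ and $s\in\mathbb R$. Put
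$$q=\gamma'\phi(2-\|w\|/\lambda)\langle\Upsilon(y'_0/\lambda),w\rangle,\qquad W(w)=\int_0^{\|w\|}\!\!\int_0^t\phi(t'-1)\,dt'dt.$$
The sample is $\zeta\sim\mathcal N(0,I_{2d}/d)$, replaced by zero if $\|\zeta\|>2$. For a large absolute constant $A$, put
$$f=\omega r\,(\Psi-\Psi_{\rm hid})(\lambda y'/r)-s,$$
$$G=\frac\lambda2\|y\|^2-\langle x,y'\rangle-\lambda^2\psi(s/\lambda)\,q+\frac\lambda2q^2+AW(w)-\big\langle\zeta+\delta m(x/r),\,\phi(3-\|w\|)w\big\rangle.$$

**Lemma 6.** *Both problems satisfy Assumptions 1–3 with $\mu=\lambda/2$. All other constants, including $\Delta$ and $\Delta_g$, are at most an absolute constant $C_0$. In both problems, if $\|\nabla\Phi(x)\|<\gamma\omega/60$, then $x/r$ hits the right child of the root.*

*Proof for Problem I.* By Lemma 5,
$$\|\nabla^2Q\|\le C\sum_{j\le j_*}2^{j/3}\le C/\lambda,\qquad\|\nabla^3Q\|\le C\sum_j2^{-j/3}\le C.$$
So $\eta^3Q(y/\eta)$ has Hessian of norm at most $C\omega\lambda\le\lambda/4$ and has bounded third derivative.

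The function $h$ has bounded derivatives of orders one to three, and $0\preceq\nabla^2h\preceq I$. Since $\sum_jR_j^{-1}\le C$, we have $\|\Sigma B\|\le C$ and $\mathbb E\|\Sigma\zeta_0\|^2\le C$. Also
$$\nabla^2\,\mathbb Eh(B^\top\Sigma y)\preceq\Sigma\,\mathbb E[BB^\top]\,\Sigma\preceq(\lambda/4)I.$$
These bounds give all the conditions on $G$. By (10),
$$\|\nabla f\|\le1+C\omega\lambda2^{\ell/3}\le C,\qquad\|\nabla^2f\|\le C\lambda^{-1}2^{-j_*/3}\le C.$$

The mean $g$ consists of the first three terms of $G$. Write $y^*(x)=\eta(z,t)$ and $\Psi_\le=\sum_{j\le j_*}\Psi_j$. Lemma 5 gives
$$\|\nabla Q\|,\ |\Psi_\le|\le C\lambda^{-3},\qquad\|\nabla\Psi_\le\|\le C/\lambda,\qquad\|\nabla^2\Psi_\le\|\le C.$$
Optimality in $s$ reads $t=\omega\lambda\,\partial_tQ$, so $|t|\le C\omega/\lambda^2<1$. Hence $Q=t\Psi_\le(z)$ near the solution, and the optimality equations become
$$s^*=\omega r\Psi_\le(z),\qquad x/r=z-\omega^2\lambda^2\Psi_\le(z)\nabla\Psi_\le(z).$$
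It follows that $\Phi(x)=\omega r\Psi(z)$ and $\|x/r-z\|\le C\omega^2/\lambda^2\le1$.

The map $z\mapsto x/r$ has Jacobian of norm at most $1+C\omega^2/\lambda\le2$. By the chain rule, $\|\nabla\Psi(z)\|\le2\|\nabla\Phi(x)\|/\omega$. If $\|\nabla\Phi(x)\|<\gamma\omega/60$, Lemma 4 therefore gives $\varrho\le3$ at $x/r$, which is a hit.

Finally, (8) bounds the initial gap by one, and $\|\nabla_yg(0,0)\|\le C\eta^2\lambda^{-3}\le C$.

*Proof for Problem II.* The two terms containing $q$ equal $\lambda^3$ times a function of $y/\lambda$ whose second and third derivatives are at most $C\gamma'$. Fix $\gamma'$ so that their Hessian has norm at most $\lambda/2$ and $|q|<\lambda$.

The last term of $G$ is linear in $w$ for $\|w\|\le2$, and its Hessian in $w$ is bounded everywhere. The function $W$ is convex, has bounded second and third derivatives, and satisfies $\nabla^2W\succeq cI$ for $\|w\|\ge2$. For large $A$, the sum of the last two terms is thus convex in $w$. So $G$ is $\lambda/2$-strongly convex in $y$.

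The map $x\mapsto\delta m(x/r)$ has first derivative at most $C\sqrt\delta$ and second derivative at most $C$. This gives the required Lipschitz bounds on $\nabla G$, $\nabla_x\nabla_yG$ and $\nabla_y^2G$. The gradient noise is centered and bounded.

We have $\Psi-\Psi_{\rm hid}=\Psi_{>0}-16\gamma\sum_{\rm leaves}\pi_\sigma$. In both cases $r\ge\omega\lambda^2$, $R_{\ell_0}\le\lambda^{-1/2}$ and $n\le(\omega\lambda)^{-3/2}$. Hence $2^\ell=nR_{\ell_0}^{3/2}\le(\omega\lambda)^{-3}$. By (9) and (10),
$$\|\nabla f\|\le1+C\omega\lambda2^{\ell/3}\le C,\qquad\|\nabla^2f\|\le C\omega\lambda^2/r\le C.$$

Put $z=x/r$, and consider the point
$$y'=x/\lambda,\qquad w=\delta m(z)/\lambda,\qquad s=q.$$
Here $\|w\|\le\lambda$ and $|s|<\lambda$. Near this point, the terms containing $s$ or $q$ add up to $\frac\lambda2(s-q)^2$. So $\nabla_yg=0$ there, and the point is $y^*(x)$. Thus
$$s^*=\omega\lambda^2\big\langle\Upsilon(rz_0/\lambda^2),m(z)\big\rangle.$$

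In the second case, this equals $-\omega r\Psi_{\rm hid}(z)$ by definition. In the first case, $m(z)\ne0$ forces $\|z_0^i\|\le12$ for both $i$. Then $\Upsilon(rz_0/\lambda^2)=rz_0/\lambda^2$, and the same identity holds.

Therefore $\Phi(x)=\omega r\Psi(x/r)$. Lemma 4 gives the hit, (8) bounds the gap, and $\|\nabla_yg(0,0)\|\le C\delta$. ∎

### C. Information in One Call

Number the nonroot nodes in post-order: first the left subtree, then the right subtree, then the node itself. The last node is the right child of the root.

For every node $l>1$, the push $U_l$ occurs only multiplied by $S_{l-1}$. If $l$ is internal, this holds because $l-1$ is its child with last digit $1$. If $l$ is a leaf, then $l-1$ is the left child of the lowest two-child ancestor whose right subtree contains $l$. Thus $S_{l-1}$ is a factor of $\pi_l$.

A query *hits* a node if $x/r$ or $\lambda y'/r$ hits it. For a leaf $k$, define the *pruned problem* by setting $H_l=S_l=0$ for all $l\ge k$ in every formula. It has three properties.

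1. It gives the same answer as the original problem to every query that hits no node $l\ge k$.
2. It does not depend on $u_l$ for $l>k$. It depends on $u_k$ only through the linear part of $U_k$, which enters $G$ and not $f$.
3. Its answer does not depend on $u_k$ unless $k=1$ or the query hits $k-1$. Call such queries *informative*.

Below, $o(1)$ refers to $d\to\infty$ with $\lambda$, $\omega$ and the number of calls fixed. It is uniform over queries and algorithms. Put $\nu=C\eta/\sqrt\lambda$ in Problem I and $\nu=\delta$ in Problem II.

**Lemma 7.** *Fix a leaf $k$ and the vectors $u_1,\dots,u_{k-1}$. Up to total variation $o(1)$, an answer of the pruned problem can be generated from independent randomness, at most four inner products of $u_k$ with chosen vectors, and at most three fresh observations $\nu u_k+\mathcal N(0,I_d/d)$.*

*Proof.* Let $\bar u$ be $u_k$ placed in its register and padded with zeros. One observation $Y$ yields a draw of $a\bar u+\mathcal N(0,I/d)$ for any known $|a|\le\nu$. To obtain it, multiply $Y$ by $a/\nu$ and add independent Gaussian noise of the missing variance.

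*Problem II.* The truncation of $\zeta$ has probability $o(1)$. The derivatives in $y$ are known functions of $\zeta+\delta m(x/r)$. Up to a known shift, this vector is $\zeta+a\bar u$ with a known $|a|\le\delta$.

The answers $\nabla_xG$ and $\nabla_x\nabla_yG\,v$ contain no noise. They depend on $\bar u$ only through its inner products with $\phi(3-\|w\|)w$ and with the derivative of that vector along $v$.

*Problem I.* The derivatives involving $x$ are known. The term of $G$ containing $u_k$ is
$$\eta^3\vartheta(y/\eta)\langle\bar u,y/\eta\rangle,\qquad\vartheta(z,t)=\gamma\psi(t)\pi_k(z)\phi(8-\|z_k\|),$$
where $z_k$ is the register read by the leaf $k$. The function $\vartheta$ is known. Outside its support, the answer does not depend on $u_k$.

On the support, $|t|\le2$ and $\|z_j^i\|\le12R_j$ for every register. Hence
$$\|\Sigma y\|,\ \|B^\top\Sigma y\|\le C\eta\sum_{j<\ell}R_j^{1/2}\le C\omega^{1/3}<1.$$
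So $h(B^\top\Sigma y)=\frac12\|B^\top\Sigma y\|^2$ near the query.

An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [22]. We may therefore use the untruncated $B$ in this quadratic, at a cost of $o(1)$.

The factor of $\pi_k$ at height $j$ depends only on the registers of that height, and has gradient at most $C/R_j$. Thus $|\langle\nabla\vartheta,v\rangle|\le C\|\Sigma v\|$. Put $\tilde y=\Sigma y$ and $\tilde v=\Sigma v$. By linearity in $v$, we may assume $\|\tilde v\|=1$.

Measure $\langle\bar u,y\rangle$ and $\langle\bar u,v\rangle$, and note that $\Sigma\bar u=\bar u$. Up to known terms, the gradient and the Hessian vector product are then $\Sigma$ times the vectors
$$BB^\top\tilde y+\zeta_0+a_0\bar u\qquad\text{and}\qquad BB^\top\tilde v+a_1\bar u,\tag{12}$$
with known coefficients $|a_0|,|a_1|\le C\eta$.

Choose a matrix $V$ with two orthonormal columns, the first being $\tilde v$, whose span contains $\tilde y$. Measure $V^\top\bar u$. Put $\Pi=I-VV^\top$ and $\Gamma=V^\top BB^\top V$.

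The matrices $V^\top B$ and $\Pi B$ are independent. So $BB^\top V$ has the law of $V\Gamma+\Pi\,\Xi\,\Gamma^{1/2}$, where $\Xi$ is independent of $\Gamma$ and has two columns of independent $\mathcal N(0,1/d)$ entries. With the row vector $a=(a_1,0)$, the matrix $X=BB^\top V+\bar ua$ therefore has the law of
$$V\big(\Gamma+V^\top\bar u\,a\big)+\Pi\big(\Xi+\bar u\,a\,\Gamma^{-1/2}\big)\Gamma^{1/2}.$$
By the law of large numbers, $\Gamma\succeq(\lambda/5)I$ with probability $1-o(1)$. After drawing $\Gamma$, we can thus generate $X$ from two observations.

The second vector in (12) is the first column of $X$. The first vector is
$$XV^\top\tilde y+\zeta_0+\big(a_0-a_1\langle\tilde v,\tilde y\rangle\big)\bar u,$$
which takes one more observation. ∎

**Lemma 8.** *Let $u\sim\mathcal N(0,I_d/d)$. Suppose a randomized procedure receives $N_1$ observations $\nu u+\mathcal N(0,I_d/d)$ with independent noises. Suppose it also measures the inner products of $u$ with at most $N_2$ adaptively chosen vectors. If $\Pi$ projects onto the span of those vectors, then*
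$$\mathbb E\|\Pi u\|^2\le2N_1\nu^2+2N_2/d.$$

*Proof.* We may reveal all observations at the start. Write $u=\hat u+u'$, where $\hat u$ is the posterior mean. Then
$$\mathbb E\|\hat u\|^2=\frac{N_1\nu^2}{1+N_1\nu^2}.$$
The vector $u'$ is independent of the observations, and is a centered isotropic Gaussian with coordinate variance at most $1/d$.

Orthonormalize the measurement vectors in order. Given the past, the component of $u'$ along each new vector is centered and has variance at most $1/d$. Hence $\mathbb E\|\Pi u'\|^2\le N_2/d$. Now use $\|\Pi u\|^2\le2\|\hat u\|^2+2\|\Pi u'\|^2$. ∎

### D. Proof of Theorem 2

Take either problem, with independent $u_l\sim\mathcal N(0,I_d/d)$. All these vectors are regular with probability $1-o(1)$. Put $N_0=\lfloor10^{-3}\nu^{-2}\rfloor$, which is at least one for small $\omega$. Suppose the algorithm makes $N\le nN_0/2$ calls, and treat its output as query $N+1$.

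Let $t_k$ be the first query that hits a node $l\ge k$, with $t_k=\infty$ if there is none. Put $t_0=1$. For a leaf $k$, define
$$\mathcal A_k=\{t_k\le N+1,\ \ t_k-t_{k-1}\le N_0\}.$$

**Bound for one leaf.** Run the algorithm on the pruned problem with the same randomness. Stop just before answering its $(N_0+1)$-th informative query. On $\mathcal A_k$, this stopped run agrees with the original run up to and including the choice of query $t_k$. It therefore hits some node $l\ge k$.

For $l>k$, the vector $u_l$ is independent of the stopped run. By (6), Chebyshev's inequality and a union bound, all such hits together have probability $o(1)$.

For $l=k$, simulate the stopped run by Lemma 7, using at most $3N_0$ observations. At each query, also measure the inner products of $u_k$ with the relevant registers of $x$ and $y'$. By (6), a hit of a regular $u_k$ then implies $\|\Pi u_k\|\ge1/5$. Lemma 8 with $N_2=6(N+1)$ and Markov's inequality give
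$$\Pr(\mathcal A_k)\le150N_0\nu^2+o(1)\le0.15+o(1).$$

**Sum over the leaves.** Suppose the output hits the last node. Then the nonnegative differences $t_k-t_{k-1}$ sum to at most $N\le nN_0/2$. So at least $n/2$ of the events $\mathcal A_k$ occur. By Markov's inequality, this has probability at most $0.3+o(1)$.

For large $d$, there is thus a fixed choice of regular vectors for which the output misses the last node with probability at least $1/2$. On that event, Lemma 6 gives $\|\nabla\Phi(\bar x)\|\ge\gamma\omega/60$.

**Scaling.** Divide $f$ and $G$ by $C_0$, which leaves $y^*$ unchanged. Take
$$\kappa_0=2C_0,\qquad\lambda=2C_0/\kappa,\qquad\omega=120C_0\sqrt\epsilon/\gamma.$$
The problem then has the constants stated in Theorem 2, and $\mathbb E\|\nabla\Phi(\bar x)\|^2\ge2\epsilon$. By (11), the threshold $nN_0/2$ has the following order:
$$\text{Problem I:}\quad\frac1{\omega r}\cdot\frac\lambda{\eta^2}\asymp\kappa^6\epsilon^{-2},\qquad\quad\text{Problem II:}\quad\frac1{\omega\sqrt\delta}\cdot\frac1{\delta^2}\asymp\kappa^{15/2}\epsilon^{-7/4}.$$

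Problem II is available for all $\epsilon\le c$, and Problem I for $\epsilon\le c\kappa^{-4}$. When both are available, use the one with the larger threshold. When $\epsilon>c\kappa^{-4}$, the ratio of the first term to the second is $\kappa^{-3/2}\epsilon^{-1/4}\le C$, so Problem II alone suffices. ∎
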